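\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\wsto}{\stackrel{*}{\rightharpoonup}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

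\title[Non-interpenetration forces hierarchies]{Non-interpenetration forces hierarchies: the relaxed energy of planar structured deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Planar hierarchical structured deformations are approximated by deformations that do not interpenetrate, in the sense that they are area-strict limits of homeomorphisms. For the interfacial density $|[u]|$ and strongly converging gradients, we prove (i) a closed formula for the relaxed energy, for any number of levels, and (ii) that energy minimization creates hierarchies. For an explicit set of two-level structured deformations, which includes the rotations of an unstrained material by an acute angle, every optimal sequence generates the same continuum of intermediate levels. The lower bound rests on a sharp integral inequality for planar diffeomorphisms.
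\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A continuum theory of slips and separations below the macroscopic scale needs more kinematic information than a deformation gradient carries. Del Piero and Owen \cite{DPO} supply it through a \emph{structured deformation} $(g,G)$. Here $g$ is the limit of piecewise smooth injective maps $u_n$, the field $G$ is the limit of $\nabla u_n$, and $\nabla g-G$ records the vanishingly small jumps, or \emph{disarrangements}. Injectivity leads to the accommodation inequality $0<\det G\leq\det\nabla g$. Choksi and Fonseca \cite{CF} assign an energy to $(g,G)$ by relaxing, over all sequences in $SBV$, an initial energy such as
\begin{equation}\label{E}
E(u)\coloneqq\int_\Omega W(\nabla u)\,\de x+\int_{S_u}|[u]|\,\de\cH^{1}.
\end{equation}
Their competitors are allowed to interpenetrate.

Deseri and Owen \cite{DO} introduced \emph{hierarchical} structured deformations $(g,G_1,\dots,G_L)$, with one tensor field for each submacroscopic level. Barroso, Matias, Morandotti, Owen, and Zappale \cite{BMMOZ} began their variational study with an approximation theorem and a recursive relaxation. Integral representations by asymptotic cell formulas followed in \cite{BMZ,BMMOZ2}. Explicit densities for unconstrained competitors are found in \cite{OP,BMMO,Sil}. For the energy \eqref{E} with $W$ convex, the computation in \cite[Section~3.3]{BMMOZ}, combined with \cite{Sil}, gives
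\begin{equation}\label{free}
\int_\Omega\Big(W(G_L)+\sum_{\ell=1}^L|G_{\ell-1}-G_\ell|_*\Big)\de x+\int_{S_g}|[g]|\,\de\cH^1,\qquad G_0\coloneqq\nabla g,
\end{equation}
where $|\cdot|_*$ is the sum of the singular values.

In all these works the hierarchy is prescribed. Formula \eqref{free} gives a material no reason to form one: a single level of disarrangements is optimal, and two families of parallel cracks realize it. We show that this changes when interpenetration is excluded. We work in the plane, with area-strict limits of homeomorphisms. Campbell, Kauranen, and Radici \cite{CKR} proposed this class for fracture without interpenetration and characterized it by a no-crossing condition. As in \cite{DPO}, the gradients are required to converge strongly. Our main results are the following.

\smallskip
(i) The relaxed energy of $(g,G_1,\dots,G_L)$ is \eqref{free} with $|A-B|_*$ replaced by the explicit function $H(A,B)$ of Definition~\ref{defH} (Theorem~\ref{thmrel}). The conformal part of the gradient cannot enter the disc of radius $\sqrt{\det B}$, and $H$ is the cost of going around it. For instance, if $R_\alpha$ is the rotation by $\alpha$,
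\begin{equation}\label{rot}
H(R_\alpha,I)=\begin{cases}2\alpha&\text{if }0\leq\alpha\leq\pi/2,\\ \pi-2\cos\alpha&\text{if }\pi/2\leq\alpha\leq\pi,\end{cases}
\qquad\text{whereas}\quad|R_\alpha-I|_*=4\sin\frac\alpha2 .
\end{equation}

(ii) Suppose that only $(g,G)$ is prescribed. For $t$ in an explicit arc of angles, \emph{every} optimal sequence generates the intermediate deformation without disarrangements $\sqrt{\det G}\,R_t$ (Theorem~\ref{thmhier}). A hierarchy with a continuum of levels is therefore selected by energy minimization, even when $W$ is convex.
\smallskip

The formula resembles the dissipation distances of finite plasticity \cite{Mi}, with the level in the role of time. The difficulty is the lower bound, because a competitor need not be organized into levels at all. We obtain it from Theorem~\ref{key}, a quasiconvexity inequality for an integrand defined on the universal cover of the matrices with positive determinant. That inequality was suggested by \v Sver\'ak's quasiconvex functions on symmetric matrices \cite{Sv} and by the Morse inequalities for area-preserving maps \cite{CZ}. The idea of deforming the Beltrami coefficient while following the argument of $f_z$ comes from \cite{AIPS1,AIPS2}; see also \cite{AFGKK}. Our deformation is not holomorphic, and is chosen by feedback from the current value of $f_z$. The recent work on Burkholder's function and Iwaniec's conjecture \cite{Gu,Ag} is related, but is not used.

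Section~\ref{secprel} defines the energy and the density $H$, and proves the inequality for diffeomorphisms. Section~\ref{sechier} contains the approximation theorem, the lower bound, the two main theorems, and an example. Open questions are collected in Section~\ref{secconc}.

\subsection{Notation}
\begin{itemize}
\item $\Omega\subset\R^2=\CC$ is a bounded connected open set, $Q$ is the open unit square, $\DD_r\coloneqq\{|z|<r\}$, $\DD\coloneqq\DD_1$, and $s_+\coloneqq\max\{s,0\}$.
\item For $u\in SBV(\Omega;\R^2)$ we write $Du=\nabla u\,\cL^2+D^su$, where $D^su$ has density $[u]\otimes\nu_u$ with respect to $\cH^1$ on $S_u$; see \cite{AFP}.
\item A matrix $F\in\R^{2\times2}$ acts by $Fz=F^+z+F^-\bar z$, with $F^\pm\in\CC$. Then $\det F=|F^+|^2-|F^-|^2$ and $|F|_*=2\max\{|F^+|,|F^-|\}$. If $F$ has rank one, its Euclidean norm is $|F|=|F|_*=2|F^+|$.
\item $\Sigma$ is the compact set of rank-one matrices of norm one.
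\item $\langle C,F\rangle\coloneqq\frac12\operatorname{cof}C:F$ is the nondegenerate symmetric bilinear form with $\langle F,F\rangle=\det F$. If $\det C=1$, then $\langle C,F\rangle=\re(C^{-1}F)^+$. In particular $\langle R_t,F\rangle=\re(e^{-it}F^+)$ and $\langle R_t,\lambda\otimes\nu\rangle=\frac12\lambda\cdot R_t\nu$.
\item Homeomorphisms and diffeomorphisms are onto their images and preserve orientation. Diffeomorphisms are of class $C^\infty$.
\end{itemize}

\section{Preliminaries on deformations without interpenetration}\label{secprel}

We introduce the admissible deformations and the density $H$, and then prove Theorem~\ref{key}, on which the lower bound depends.

\subsection{Admissible deformations and definition of the energy}

\begin{definition}\label{defN}
A map $u\in SBV(\Omega;\R^2)$ is \emph{admissible}, written $u\in\cN$, if there are homeomorphisms $f_j\in W^{1,1}(\Omega;\R^2)$ with
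\begin{equation}\label{strict}
f_j\to u\ \text{ in }L^1,\qquad\int_\Omega|\nabla f_j-\nabla u|\,\de x\to|D^su|(\Omega).
\end{equation}
\end{definition}

This is area-strict convergence. It says that each crack can be replaced by a thin band, at the same cost, without making the body cross itself.

By \cite[Theorem~1.1]{HP}, every planar $W^{1,1}$ homeomorphism can be approximated, uniformly and in $W^{1,1}$, both by diffeomorphisms and by locally finitely piecewise affine homeomorphisms. Thus the $f_j$ may be taken of either kind. Reshetnyak's continuity theorem \cite[Theorem~2.39]{AFP} and \eqref{strict} give
\begin{equation}\label{resh}
\int_\Omega\chi\,\varphi(\nabla f_j-\nabla u)\,\de x\to\int_{S_u}\chi\,\varphi([u]\otimes\nu_u)\,\de\cH^1
\end{equation}
for all bounded continuous $\chi$ and all continuous, positively $1$-homogeneous $\varphi$. Since $|D^su|$ is singular, it follows that $\nabla f_j\to\nabla u$ in measure.

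Fix $1\leq p<\infty$ and a continuous function $W$ with $0\leq W(F)\leq c(1+|F|^p)$. Let $L^p_+$ be the set of $G\in L^p(\Omega;\R^{2\times2})$ with $\det G>0$ a.e. We write $u_n\to(g,G)$ if
\[
u_n\in\cN,\qquad u_n\to g\ \text{ in }L^1,\qquad\nabla u_n\to G\ \text{ in }L^p .
\]
Following \cite{BMMOZ,BMMOZ2}, we relax one level at a time.

\begin{definition}\label{defI}
Let $I_0\coloneqq E$ on $\cN$. For $L\geq1$, $g\in\cN$, and $G_1,\dots,G_L\in L^p_+$, let
\[
I_L(g,G_1,\dots,G_L)\coloneqq\inf\liminf_{n\to\infty}I_{L-1}(u_n,G_2^n,\dots,G_L^n),
\]
where the infimum is over all sequences with $u_n\to(g,G_1)$ and $L^p_+\ni G^n_\ell\to G_\ell$ in $L^p$ for $2\leq\ell\leq L$.
\end{definition}

\subsection{The relaxed disarrangement density}

\begin{definition}\label{defH}
Let $\det B>0$ and $d\coloneqq\sqrt{\det B}$. If $\det A<\det B$, set $H(A,B)\coloneqq+\infty$. Otherwise let $\alpha\in[0,\pi]$ be the angle between $A^+$ and $B^+$, and let
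\[
\gamma_A\coloneqq\arccos\frac d{|A^+|},\qquad\gamma_B\coloneqq\arccos\frac d{|B^+|},\qquad\tau\coloneqq\min\Big\{\alpha-\gamma_A,\frac\pi2\Big\}.
\]
We call $(A,B)$ \emph{free} if $\tau\leq\gamma_B$ and \emph{obstructed} if $\tau>\gamma_B$, and we set
\begin{equation}\label{H}
H(A,B)\coloneqq\begin{cases}|A-B|_*&\text{if $(A,B)$ is free},\\
2|B^-|+2d(\tau-\gamma_B)+2|A^+|\sin(\alpha-\tau)&\text{if $(A,B)$ is obstructed}.\end{cases}
\end{equation}
If $\gamma_B<\tau<\pi/2$, the \emph{contact arc} $T(A,B)$ is the set of $t\in\R$ such that $e^{it}$ lies on the shorter arc between the directions of $B^+$ and $A^+$, at an angle in $(\gamma_B,\tau)$ from $B^+$. Otherwise $T(A,B)$ is empty.
\end{definition}

If $\gamma_B<\tau=\alpha-\gamma_A$, then $H/2$ is the length of a string pulled taut from $B^+$ to $A^+$ around $\DD_d$. The string consists of two tangent segments and an arc.

All our statements are covariant under left multiplication by a positive multiple of a rotation, and under conjugation by $z\mapsto\bar z$. We may therefore assume that $(A,B)$ is \emph{normalized}, meaning
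\[
\det B=1,\qquad B^+>0,\qquad A^+=|A^+|e^{i\alpha}.
\]
Then $|B^-|=\tan\gamma_B=B^+\sin\gamma_B$ and $|A^-|\leq\tan\gamma_A=|A^+|\sin\gamma_A$. In the obstructed case we have $\gamma_A\leq\alpha-\tau\leq\pi/2$ and
\begin{equation}\label{Hint}
\tfrac12H(A,B)=\im\big(e^{-i\tau}(A^+-B^+)\big)+\int_{\gamma_B}^\tau(1-B^+\cos t)\,\de t .
\end{equation}

\begin{proposition}\label{propH}
The function $H$ is continuous on $\{0<\det B\leq\det A\}$, where
\[
|A-B|_*\leq H(A,B)\leq|A-B|_*+\pi\sqrt{\det B}.
\]
The first inequality is strict exactly for the obstructed pairs.
\end{proposition}

\begin{proof}
Let $(A,B)$ be normalized. If $\tau=\gamma_B$, then $A^+$ and $B^+$ lie on the tangent to the unit circle at $e^{i\tau}$, on opposite sides of that point. Hence $|A^+-B^+|=\tan\gamma_A+\tan\gamma_B\geq|A^--B^-|$, and the two expressions in \eqref{H} agree. This proves continuity. The upper bound follows from \eqref{Hint}.

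Let the pair be obstructed. Then $H/2>|A^-|+|B^-|$. Moreover, $H/2$ is the length of a curve that starts at $B^+$ and contains a circular arc. This curve ends at $A^+$ if $\tau=\alpha-\gamma_A$. Otherwise $0\leq\im A^+<1$ and it ends at $\re A^++i$, which is farther from $B^+$. In both cases $H/2>|A^+-B^+|$.
\end{proof}

\subsection{An inequality for planar diffeomorphisms}

Let $\det C=1$, $\det A>0$, and $\langle C,A\rangle<\sqrt{\det A}$. Since $|(C^{-1}A)^+|\geq\sqrt{\det A}$, the number $(C^{-1}A)^+$ has an argument in $(0,2\pi)$.

\begin{theorem}\label{key}
Let $C$ and $A$ be as above, and let $f$ be a diffeomorphism of $\CC$ with $f(z)=Az$ outside a compact set. Let $\vartheta_C$ be the continuous argument of $(C^{-1}\nabla f)^+$ that lies in $(0,2\pi)$ near infinity, and let
\[
Z_C(f)\coloneqq\{\vartheta_C\notin(0,2\pi)\}\cup\big\{\langle C,\nabla f\rangle\geq\sqrt{\det\nabla f}\big\}.
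\]
Then
\begin{equation}\label{KI}
\int_{Z_C(f)}\Big(\langle C,\nabla f\rangle-\sqrt{\det\nabla f}\Big)\de x\geq0 .
\end{equation}
\end{theorem}

Equality holds, for example, when $C=I$ and $f(z)=ze^{i\phi(|z|)}$, where $\phi$ increases from a negative constant to a constant in $(0,2\pi)$.

We first collect some facts on the Beltrami equation. Let $\cS$ be the Beurling transform, the isometry of $L^2(\CC)$ that maps $\partial_{\bar z}\varphi$ to $\partial_z\varphi$. Fix $k_1\in(0,1)$ and let $\cB$ be the set of measurable $\mu\colon\CC\to\CC$ with $|\mu|\leq k_1\mathbf 1_{\DD}$. For $\mu\in\cB$ put
\[
b^\mu\coloneqq(\mathrm{Id}-\mu\cS)^{-1}\mu,\qquad a^\mu\coloneqq1+\cS b^\mu,\qquad\text{so that}\quad b^\mu=\mu a^\mu .
\]
The functions $b^\mu$ and $a^\mu-1$ are bounded in $L^2$, uniformly on $\cB$.

\begin{lemma}\label{belt}
For $\mu\in\cB$ we have $a^\mu\neq0$ a.e., and an argument $\vartheta^\mu$ of $a^\mu$ can be chosen with the following properties.
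\begin{enumerate}
\item[(a)] If $\mu_j\to\mu$ in measure, then $a^{\mu_j}-a^\mu\to0$ in $L^2$ and $\vartheta^{\mu_j}\to\vartheta^\mu$ locally in measure.
\item[(b)] There is $R=R(k_1)>1$ such that $|a^\mu-1|\leq\frac12$ and $|\vartheta^\mu|<\frac\pi2$ outside $\DD_R$.
\item[(c)] Let $\phi\in L^\infty$ and suppose that $\mu_s\coloneqq\mu e^{-s\phi}\in\cB$ for small $s\geq0$. Then, for some $s_0>0$ and suitable representatives, $s\mapsto(a^{\mu_s}(z),\vartheta^{\mu_s}(z))$ is smooth on $[0,s_0]$ for a.e.\ $z$, and $\sup_{s\in[0,s_0]}|\partial_sa^{\mu_s}|\in L^2$.
\item[(d)] Let $f$ be a diffeomorphism equal to the identity outside a compact subset of $\DD$, with $\mu\coloneqq f_{\bar z}/f_z\in\cB$. Then $a^\mu=f_z$, and $\vartheta^\mu$ is the continuous argument that vanishes near infinity.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $1<\varrho<1/k_1$. In the Neumann series $a^{\lambda\mu}=1+\lambda\cS\mu+\lambda^2\cS(\mu\cS\mu)+\cdots$, the coefficient of $\lambda^n$, $n\geq1$, has $L^2$ norm at most $\sqrt\pi k_1^n$. So, for a.e.\ $z$, the series converges uniformly on $|\lambda|\leq\varrho$. If $\mu_j\to\mu$ in measure, each coefficient converges in $L^2$, and therefore
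\begin{equation}\label{series}
\sup_{|\lambda|\leq\varrho}|a^{\lambda\mu_j}-a^{\lambda\mu}|\to0\quad\text{in }L^2 .
\end{equation}
For $\mu\in C_c^\infty$ it is classical that $a^{\lambda\mu}$ is the exponential of the Cauchy transform of $(\mathrm{Id}-\lambda\mu\cS)^{-1}(\lambda\mu_z)$; see \cite[Section~5.2]{AIM}. The inverse exists in $L^r$ for some $r>2$. Hence the exponent is continuous in $(\lambda,z)$, vanishes for $\lambda=0$, and tends to zero as $z\to\infty$.

Approximating a general $\mu$ by smooth ones and using \eqref{series} and Hurwitz's theorem, we find that, for a.e.\ $z$, the function $\lambda\mapsto a^{\lambda\mu}(z)$ has no zero in $|\lambda|<\varrho$. We define $\vartheta^\mu(z)$ by continuing its argument from $0$ along $0\leq\lambda\leq1$.

Now (a) follows from \eqref{series}, and (b) from the decay of the kernel of $\cS$. Property (d) follows from $f_z-1=\cS f_{\bar z}$ and the exponential formula. For (c), the map $(\lambda,s)\mapsto a^{\lambda\mu_s}-1\in L^2$ is holomorphic near a bidisc $\{|\lambda|\leq\varrho,\ |s|\leq2s_0\}$. Its Taylor series converges absolutely in $L^2$ there, which gives representatives that are holomorphic for a.e.\ $z$, together with the bound on $\partial_sa^{\mu_s}$. For a.e.\ $z$ they have no zero in $|\lambda|<\varrho$ for rational $s\in[0,s_0]$, and hence for all $s\in[0,s_0]$ by Hurwitz's theorem.
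\end{proof}

\begin{proof}[Proof of Theorem~\ref{key}]
\emph{Step 1: reduction.} Replace $f$ by $-C^{-1}f$ and $A$ by $-C^{-1}A$. Then $\vartheta\coloneqq\vartheta_C-\pi$ is an argument of $f_z$, and $A$ belongs to
\[
\cP\coloneqq\{F:\det F>0,\ \re F^+>-\sqrt{\det F}\}.
\]
Put $J\coloneqq\det\nabla f$ and $\xi\coloneqq|f_z|\cos\min\{|\vartheta|,\pi\}$. The set $Z_C(f)$ becomes $Z=\{\sqrt J+\xi\leq0\}$, and we must prove that $\int_Z(\re f_z+\sqrt J)\,\de x\leq0$.

The set $\cP$ consists of the matrices without eigenvalues in $(-\infty,0]$. It is open and star-shaped about $I$, and $F^+\notin(-\infty,0]$ on $\cP$. Let $A(s)$ be a smooth path in $\cP$, equal to $A$ for $s\leq1$ and to $I$ for $s\geq2$. Outside a large disc, replace $f$ by $A(\delta\log|z|)z$. For small $\delta$ the new gradient stays in $\cP$, so $Z$ does not change. The new map is a proper local diffeomorphism of the plane, hence a diffeomorphism. After rescaling we may thus assume that $f$ is the identity outside a compact subset of $\DD$.

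Since $\int(1+J-2\re f_z)\,\de x=\int\det(\nabla f-I)\,\de x=0$, and $\xi=\re f_z$ outside $Z$, the claim is equivalent to
\begin{equation}\label{goal}
\int_\CC\Big((1+\sqrt J)^2-2(\sqrt J+\xi)_+\Big)\de x\leq0 .
\end{equation}

\emph{Step 2: a family of functionals.} Fix $0<k_0<k_1<1$ with $k_1>\|f_{\bar z}/f_z\|_\infty$, and fix $\eps\in(0,1)$. Define the convex $C^1$ function $\eta$ by $\eta(0)=0$ and $\eta'(t)=\min\{1,t_+/\eps\}$. Let
\[
X\coloneqq[k_0,k_1]\times\{\omega\in L^\infty(\CC):|\omega|\leq\mathbf 1_\DD\},
\]
with the complete metric $|k-k'|+\|\omega-\omega'\|_\infty$. For $(k,\omega)\in X$, let $a,b,\vartheta$ correspond to $\mu=k\omega$, and define
\begin{gather*}
q\coloneqq\sqrt{1-|\omega|^2},\qquad\rho\coloneqq q|a|,\qquad\xi\coloneqq|a|\cos\min\{|\vartheta|,\pi\},\qquad\Theta\coloneqq\rho-\eta(\rho+\xi),\\
D\coloneqq1-\eps+\rho^2+2\Theta,\qquad\cF(k,\omega)\coloneqq\int_\CC D\,\de x .
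\end{gather*}
As a function of $(\rho,\xi)$, $\Theta$ is Lipschitz, of class $C^1$, and nondecreasing in $\rho$. By Lemma~\ref{belt}(b), $D=|a-1|^2$ outside $\DD_R$. Since $|D|\leq c(1+|a|^2)$, Lemma~\ref{belt}(a) shows that $\cF$ is continuous and bounded on $X$.

\emph{Step 3: a variation that decreases $k$.} Let $k>k_0$, and put $m\coloneqq k^{-2}-1$ and $\sigma\coloneqq\eta'(\rho+\xi)\in[0,1]$. Where $\sigma>0$ we have $\xi>-\rho\geq-|a|$, so $|\vartheta|<\pi$ and $\xi=\re a>-\rho$. Therefore
\begin{equation}\label{sigma}
\frac{\sigma}{|a|}\leq\frac2\eps,\qquad\re\frac\sigma a\geq-\frac{\sigma q}{|a|}\geq-\frac{2q}\eps .
\end{equation}
For $s\geq0$ define
\[
k_s\coloneqq ke^{-ms/2},\qquad\omega_s\coloneqq\omega\exp\Big(-s\Big(\frac m2+\frac\sigma a\Big)\Big).
\]
Where $q\leq m\eps/4$, \eqref{sigma} gives $|\omega_s|\leq|\omega|$. Elsewhere $|\omega|$ is bounded away from $1$. Hence, for small $s$, we have $(k_s,\omega_s)\in X$ and $q_s\geq q-cs$. The initial speed of this curve in $X$ is at most a constant $K=K(k_0,\eps)$.

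A dot will denote the derivative at $s=0$, or the lower right derivative for real quantities that may fail to be differentiable. We claim that
\begin{equation}\label{square}
D+\dot D+|\dot a|^2-|\dot b|^2\geq-\eps\mathbf 1_{\DD_R}\qquad\text{a.e.}
\end{equation}
Outside $\DD_R$ the left-hand side is $|a-1+\dot a|^2$. In $\DD_R$, put
\[
w\coloneqq a+\dot a,\qquad\zeta\coloneqq\frac{w-\sigma}a .
\]
Differentiating $b_s=k_s\omega_sa_s$ and $|\omega_sa_s|^2$ gives
\[
\dot b=(\zeta-k^{-2})\,b,\qquad(|\omega a|^2)^{\boldsymbol\cdot}=(2\re\zeta-2-m)|\omega a|^2 .
\]
Since $\rho^2=|a|^2-|\omega a|^2$ and $|w|^2=|a\zeta|^2+2\sigma\re w-\sigma^2$, we obtain
\begin{equation}\label{part1}
\begin{split}
\rho^2+(\rho^2)^{\boldsymbol\cdot}+|\dot a|^2-|\dot b|^2&=|w|^2-k^2|\omega a|^2|\zeta|^2\\
&\geq\rho^2|\zeta|^2+2\sigma\re w-\sigma^2 .
\end{split}
\end{equation}

Where $q>0$, \eqref{sigma} gives $\dot q=|\omega|^2q^{-1}\big(\frac m2+\re\frac\sigma a\big)\geq-\sigma|\omega|^2/|a|$. Using \eqref{sigma} once more,
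\[
\rho+\dot\rho=\rho\re\zeta+\rho\re\frac\sigma a+|a|\dot q\geq\rho\re\zeta-\sigma q^2-\sigma|\omega|^2=\rho\re\zeta-\sigma .
\]
The resulting inequality also holds where $q=0$, because there $\rho=0\leq\rho_s$. By convexity $\eta(t)\leq t\eta'(t)$, so $\Theta\geq(1-\sigma)\rho-\sigma\re a$. The monotonicity of $\Theta$ in $\rho$ and the chain rule now yield
\begin{equation}\label{part2}
\Theta+\dot\Theta\geq(1-\sigma)(\rho\re\zeta-\sigma)-\sigma\re w .
\end{equation}
By \eqref{part1} and \eqref{part2}, the left-hand side of \eqref{square} is at least
\[
\rho^2|\zeta|^2+2(1-\sigma)\rho\re\zeta+(1-\sigma)^2-\eps=|\rho\zeta+1-\sigma|^2-\eps .
\]
This proves \eqref{square}.

Let $\Xi\coloneqq\sup_s|\partial_sa_s|\in L^2$, as in Lemma~\ref{belt}(c). Since $\vartheta_s$ is continuous in $s$, we have $|\xi_s-\xi|\leq s\Xi$. We also have $\rho_s\geq\rho-s(\Xi+c|a|)$. Thus the difference quotients of $D$ have an integrable lower bound in $\DD_R$. The same holds outside, where $D=|a-1|^2$. Moreover $\|\dot a\|_{L^2}=\|\dot b\|_{L^2}$, because $\dot a=\cS\dot b$. Fatou's lemma and \eqref{square} give
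\begin{equation}\label{Fdot}
\cF+\dot\cF\geq-\eps\pi R^2 .
\end{equation}

\emph{Step 4: conclusion.} Let $\cG\coloneqq(1-k^2)(\cF+2\eps\pi R^2)$. Since $(1-k^2)^{\boldsymbol\cdot}=1-k^2$, inequality \eqref{Fdot} gives
\[
\dot\cG\geq c_0\coloneqq(1-k_1^2)\eps\pi R^2\qquad\text{whenever }k>k_0 .
\]
Let $\omega^f\coloneqq f_{\bar z}/(k_1f_z)$. Ekeland's principle \cite{Ek} provides $x'\in X$ with $\cG(x')\geq\cG(k_1,\omega^f)$ and $\cG\leq\cG(x')+\frac{c_0}{2K}\operatorname{dist}(\cdot,x')$ on $X$. The first coordinate of $x'$ must then be $k_0$. Hence
\[
\cG(k_1,\omega^f)\leq\sup_\omega\cG(k_0,\omega).
\]
Let $k_0\to0$. Replacing $\rho$ by $|a|$ does not decrease $D$. By Lemma~\ref{belt}(a), the resulting function tends to zero in $L^1(\CC)$, uniformly in $\omega$. Thus $\cG(k_1,\omega^f)\leq2\eps\pi R^2$.

Now let $\eps\to0$, recalling that $R$ does not depend on $\eps$. By Lemma~\ref{belt}(d), we obtain \eqref{goal} with $J$ replaced by $|f_z|^2-k_1^{-2}|f_{\bar z}|^2$. The integrand vanishes outside $\DD$, and letting $k_1\to1$ proves \eqref{goal}.
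\end{proof}

\section{Hierarchical structured deformations without interpenetration}\label{sechier}

We construct admissible sequences with cost $H$, and then use Theorem~\ref{key} to show that no sequence is cheaper. The case of equality identifies the hierarchy.

\subsection{Approximation theorem with optimal energy}

\begin{theorem}[Approximation Theorem]\label{thmapp}
Let $g\in\cN$ and $G\in L^p_+$ satisfy $\det G\leq\det\nabla g$ a.e. Then there are $u_n\to(g,G)$ with $\det\nabla u_n>0$ a.e.\ and
\[
\limsup_{n\to\infty}|D^su_n|(\Omega)\leq\int_\Omega H(\nabla g,G)\,\de x+|D^sg|(\Omega).
\]
\end{theorem}

The construction adapts the usual lamination in a thin rhombus. For a unit vector $\nu$, $\delta>0$, and $0<K\leq\infty$, let $\Lambda\coloneqq\{|x\cdot\nu|+\delta|x\cdot\nu^\perp|\leq1\}$ and
\[
\phi_K(x)\coloneqq\operatorname{sgn}(x\cdot\nu)\min\big\{K|x\cdot\nu|,\ (1-|x\cdot\nu|-\delta|x\cdot\nu^\perp|)_+\big\}.
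\]
For finite $K$ this function is Lipschitz. Its gradient is $K\nu$ on an inner rhombus of area $\cL^2(\Lambda)/(K+1)$, and $-\nu\pm\delta\nu^\perp$ on the rest of $\Lambda$. The function $\phi_\infty$ jumps across a diagonal, and $|D^s\phi_\infty|(\R^2)=\cL^2(\Lambda)$.

Suppose that a map is affine, with gradient $F$, near $x_0+r\Lambda$. A \emph{move} adds $r\lambda\,\phi_K((x-x_0)/r)$ to it, where $\lambda\in\R^2\setminus\{0\}$. We require that $F-\lambda\otimes(\nu\pm\delta\nu^\perp)$, and $F+K'\lambda\otimes\nu$ for all finite $K'\in[0,K]$, have positive determinant.

A move with finite $K$ preserves homeomorphisms and their images. Indeed, $x\mapsto x+F^{-1}\lambda\,\phi_K(x)$ preserves each line parallel to $F^{-1}\lambda$, and along it has slope $\det(F+\lambda\otimes\nabla\phi_K)/\det F>0$.

Any map $u$ obtained from a piecewise affine homeomorphism by finitely many moves is admissible. To see this, replace each $K=\infty$ by a large finite value. Each rhombus is at positive distance from the earlier jumps, so the later moves are unaffected. The result is a homeomorphism that differs from $u$ only in thin inner rhombi, and \eqref{strict} holds as $K\to\infty$.

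For $A,B$ with positive determinants, let $\Gamma(A,B)$ be the infimum of the numbers $c$ with the following property: for every $\eps>0$, finitely many moves in $Q$ transform $x\mapsto Ax$ into a map $u$ with
\[
\int_Q|\nabla u-B|^p\,\de x<\eps,\qquad|D^su|(Q)<c .
\]
By filling most of a bounded open set with small squares, we get the same bounds per unit area on that set, with $\|u-Ax\|_\infty<\eps$.

\begin{lemma}\label{gamma}
If $0<\det B\leq\det A$, then $\Gamma(A,B)\leq H(A,B)$.
\end{lemma}

\begin{proof}
We use three rules, in which all matrices have positive determinant:
\begin{enumerate}
\item[(R1)] $\Gamma(A,B)\leq|A-B|$ if $\operatorname{rank}(A-B)\leq1$ and $\det B\leq\det A$;
\item[(R2)] $\Gamma(A,B)\leq\Gamma(A,F)+\Gamma(F,B)$;
\item[(R3)] $\Gamma(\cdot,B)$ is convex along rank-one segments.
\end{enumerate}
For (R1), write $A-B=\lambda\otimes\nu$ and note that $\det(A+K'\lambda\otimes\nu)=\det A+K'(\det A-\det B)>0$. Then make moves with $K=\infty$ and small $\delta$ in disjoint rhombi that fill most of $Q$.

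For (R2), start from an almost optimal map for $\Gamma(A,F)$. On each polygon where its gradient $F'$ is close to $F$, insert $F'F^{-1}v$, where $v$ is almost optimal for $\Gamma(F,B)$. Moves remain moves under this left multiplication. The other polygons contribute arbitrarily little to $\int|\nabla u-B|^p$. Rule (R3) follows in the same way, starting from moves with finite $K$.

Now let $(A,B)$ be normalized.

\emph{Case 1: the pair is free.} By (R1) we may assume that $A-B=OP$, with $O$ orthogonal and $P$ positive definite. For each unit vector $\nu$ there is $s>0$ such that $P-s\nu\otimes\nu$ is positive semidefinite of rank one. Then $F\coloneqq B+sO\nu\otimes\nu$ satisfies
\[
|A-F|+|F-B|=\operatorname{tr}P=|A-B|_* .
\]
By (R1) and (R2), it suffices to choose $\nu$ with $\det B\leq\det F\leq\det A$.

Write $O^TB=S+yR_{\pi/2}$ with $S$ symmetric, so that $\det(O^TB)=\det S+y^2$. If $S$ is not definite, choose $\nu$ with $\nu^\perp\cdot S\nu^\perp=0$; then $\det F=\det B$. If $S$ is definite, then $O$ is a rotation, $|y|<1$, and $\det(S+P)\geq\det S>0$. If $S$ is positive, every $\nu$ works.

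It remains to exclude that $S$ is negative. In that case $\det(S+P)\geq\det S$ forces $S+P$ to be positive. The trace then vanishes between $S$ and $S+P$, so the segment $[B^+,A^+]$ contains a point of modulus $|y|<1$. This is impossible, because for a free pair both endpoints lie in the half-plane $\{\re(e^{-it}z)\geq1\}$ with $t=\min\{\alpha,\gamma_B\}$.

\emph{Case 2: $\gamma_B<\tau=\alpha-\gamma_A$.} The pairs $(R_{\gamma_B},B)$ and $(A,R_\tau)$ are free. By Case~1 they cost at most $2|B^-|$ and $2|A^+|\sin\gamma_A$, respectively. Define $F$ by $F^+=e^{i(t+\delta)}/\cos\delta$ and $F^-=\tan\delta$. Then $\det F=1$, and $F-R_t$ and $R_{t+2\delta}-F$ have rank one and norm $2\tan\delta$. Hence
\begin{equation}\label{polygon}
\Gamma(R_{t+2\delta},R_t)\leq4\tan\delta .
\end{equation}
Subdividing $[\gamma_B,\tau]$ gives $\Gamma(R_\tau,R_{\gamma_B})\leq2(\tau-\gamma_B)$, and (R2) concludes this case.

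\emph{Case 3: $\alpha-\gamma_A>\pi/2$.} Now $A^+$ lies in the interior of the half-strip $\Pi\coloneqq\{\re z\leq0,\ |\im z|\leq1\}$. For $F^+\in\Pi$ and $\det F\geq1$,
\[
H(F,B)=2|B^-|+\pi-2\gamma_B-2\re F^+
\]
is affine in $F$. The determinant is constant on the rank-one line $s\mapsto A+sAe_2\otimes e_1$. The conformal parts along it therefore form a straight line that misses $\DD$. This line leaves $\Pi$ through both horizontal sides, and Case~2 applies at the two exit points. Rule (R3) gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmapp}]
Take locally finitely piecewise affine homeomorphisms $g_n$ that converge to $g$ as in \eqref{strict}, with triangles of diameter less than $1/n$. On each triangle let $G'_n$ be the mean of $G$ if this mean has positive determinant, and $I$ otherwise. Then $G'_n\to G$ in $L^p$. Set
\[
G_n\coloneqq\min\big\{1,\sqrt{\det\nabla g_n/\det G_n'}\big\}\,G_n' .
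\]
The scalar factor tends to $1$ in measure. So $G_n\to G$ in $L^p$, and $0<\det G_n\leq\det\nabla g_n$.

Apply Lemma~\ref{gamma} in each triangle, with error $1/n$ per unit area. This gives $u_n\in SBV$ with $\det\nabla u_n>0$, $\|u_n-g_n\|_\infty\to0$, $\|\nabla u_n-G_n\|_{L^p}\to0$, and
\[
|D^su_n|(\Omega)\leq\int_\Omega H(\nabla g_n,G_n)\,\de x+o(1).
\]
Thickening the jumps triangle by triangle, with summable errors, shows that $u_n\in\cN$.

By Proposition~\ref{propH}, the functions $H(\nabla g_n,G_n)-|\nabla g_n-\nabla g|_*$ converge in measure to $H(\nabla g,G)$, and are bounded in absolute value by $c(|\nabla g|+|G_n|)$. They therefore converge in $L^1$. Finally, $\int_\Omega|\nabla g_n-\nabla g|_*\,\de x\to|D^sg|(\Omega)$ by \eqref{resh}.
\end{proof}

\subsection{The lower bound}

Theorem~\ref{key} requires affine values near infinity. The next lemma produces them from a bound on the total variation.

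\begin{lemma}\label{glue}
Let $v_j$ be diffeomorphisms defined on $\DD_2$. Suppose that $v_j\to Az$ in $L^1$, that $\nabla v_j\to B$ in measure with $\det B>0$, and that $|\nabla v_j-B|\cL^2$ converges locally weakly-$*$ to a multiple of $\cL^2$. Then $\det A\geq\det B$. Moreover, there are $r\in(1,2)$, a subsequence, and diffeomorphisms $f_j$ of $\CC$, equal to $Az$ outside a compact set, such that
\begin{equation}\label{glued}
\int_{\DD_r}|\nabla f_j-\nabla v_j|\,\de x+\int_{\CC\setminus\DD_r}|\nabla f_j-A|\,\de x\to0 .
\end{equation}
\end{lemma}

\begin{proof}
The oscillation of a homeomorphism on a disc is at most the length of the image of the boundary. Averaging over radii, we get, for small $s$,
\[
\limsup_j\operatorname{osc}_{y+\DD_s}v_j\leq\limsup_j\frac1s\int_{y+\DD_{2s}}|\nabla v_j|\,\de x\leq cs .
\]
Hence $v_j\to Az$ locally uniformly. By Fatou's lemma,
\[
\pi\det B\leq\liminf_j\cL^2(v_j(\DD))\leq\pi|\det A| .
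\]
Thus $A$ is invertible, and $\det A>0$ by stability of the degree.

Again by Fatou's lemma, there are $r$ and a subsequence for which the curves $v_j(\partial\DD_r)$ have bounded length. After rescaling and composing with $A^{-1}$, we may assume that $r=1$ and $A=I$. Let $\ell$ bound these lengths.

Let $\Phi_j$ map $\{|z|>1\}$ conformally onto the exterior of $v_j(\partial\DD)$, with $\Phi_j(\infty)=\infty$ and $\Phi_j'(\infty)>0$. The curve is smooth, so $\Phi_j$ is smooth with $\Phi_j'\neq0$ up to the boundary \cite[Section~3.3]{Po}. By Rad\'o's theorem \cite[Theorem~2.11]{Po}, uniform convergence of parametrized Jordan curves implies uniform convergence of the normalized Riemann maps. After inversion, this shows that $\Phi_j\to\mathrm{id}$ uniformly on $\{1\leq|z|\leq4\}$. Subharmonicity gives $\int_0^{2\pi}|\Phi_j'(\varrho e^{it})|\,\de t\leq\ell$ for all $\varrho\geq1$. By dominated convergence in $\varrho$,
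\[
\int_{1<|z|<3}|\Phi_j'-1|\,\de x\to0 .
\]

Write $v_j(e^{it})=\Phi_j(e^{i\psi_j(t)})$, where $\psi_j'>0$ and $\eps_j\coloneqq\sup_t|\psi_j(t)-t|\to0$. Extend $v_j|_{\overline\DD}$ to a layer of width $\delta$ by
\[
(1+\delta s)e^{it}\mapsto\Phi_j\big((1+\delta s)e^{i((1-s)\psi_j(t)+st)}\big),\qquad0\leq s\leq1 .
\]
For fixed $j$, the upper limit as $\delta\to0$ of the $L^1$ norm of the gradient in this layer is at most
\[
\int_0^{2\pi}\int_{t-\eps_j}^{t+\eps_j}|\Phi_j'(e^{it'})|\,\de t'\,\de t\leq2\eps_j\ell .
\]
Choose $\delta=\delta_j$ small. Continue the map by $\Phi_j$ up to $|z|=2$. On $2\leq|z|\leq3$, where $\Phi_j\to\mathrm{id}$ in $C^1$, pass to the identity with a fixed cut-off function.

The resulting maps satisfy \eqref{glued}. They are Lipschitz, and they are smooth with positive Jacobian up to each side of two circles. On these circles the one-sided gradients differ by a matrix of rank at most one, so their convex combinations have positive determinant. A sufficiently fine radial mollification therefore has positive Jacobian. It is the identity near infinity, so it is a diffeomorphism, and we take it as $f_j$.
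\end{proof}

Let $g\in\cN$, $G\in L^p_+$, and $u_n\to(g,G)$ with $\sup_n|D^su_n|(\Omega)<\infty$. Along a subsequence, there is a finite measure $\mathbf m$ on $\Omega\times\Sigma$ such that
\[
\int_{S_{u_n}}\chi(x)\varphi([u_n]\otimes\nu_{u_n})\,\de\cH^1\to\int\chi(x)\varphi(M)\,\de\mathbf m(x,M)
\]
for all $\chi\in C_c(\Omega)$ and all continuous, positively $1$-homogeneous $\varphi$. Disintegrate it as $\mathbf m=\cL^2\otimes\beta_x+\mathbf m^s$, where $\mathbf m^s$ has singular projection on $\Omega$. The measure $\beta_x$ is the local distribution of disarrangements. Since $D^su_n\wsto Dg-G\cL^2$, we have
\begin{equation}\label{bary}
\begin{gathered}
\int_\Sigma M\,\de\beta_x=\nabla g(x)-G(x)\quad\text{for a.e. }x,\\
\liminf_n|D^su_n|(\Omega)\geq\int_\Omega\beta_x(\Sigma)\,\de x+|D^sg|(\Omega).
\end{gathered}
\end{equation}

\begin{proposition}\label{lower}
For a.e.\ $x\in\Omega$ the following holds, with $A\coloneqq\nabla g(x)$ and $B\coloneqq G(x)$. We have $\det B\leq\det A$ and $\beta_x(\Sigma)\geq H(A,B)$. If $\beta_x(\Sigma)=H(A,B)$, then for every $t\in T(A,B)$
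\begin{equation}\label{level}
\beta_x\big(\{\langle R_t,M\rangle=0\}\big)=0,\qquad B+\int_{\{\langle R_t,M\rangle>0\}}M\,\de\beta_x=\sqrt{\det B}\,R_t .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: blow-up.} By \eqref{resh} and a diagonal argument over countably many test functions, there are diffeomorphisms $\tilde u_n\to g$ in $L^1$ such that $\nabla\tilde u_n\to G$ in measure and
\[
\int_\Omega\chi\,\varphi(\nabla\tilde u_n-G)\,\de x\to\int\chi\varphi\,\de\mathbf m .
\]
Let $x$ be a point of $L^1$-differentiability of $g$ at which the projection of $\mathbf m^s$ has density zero. Assume also that $x$ is a Lebesgue point of $G$, with $\det G(x)>0$, and of $y\mapsto\int\varphi\,\de\beta_y$ for a countable dense family of $\varphi$. Almost every point has these properties. Write $\beta\coloneqq\beta_x$.

For $r_j\to0$ and suitable $n_j\to\infty$, the maps $v_j(z)\coloneqq(\tilde u_{n_j}(x+r_jz)-g(x))/r_j$ satisfy the hypotheses of Lemma~\ref{glue}, and $\varphi(\nabla v_j-B)\cL^2\wsto(\int\varphi\,\de\beta)\cL^2$ for every $\varphi$. Thus $\det B\leq\det A$. The diffeomorphisms $f_j$ given by that lemma satisfy $\nabla f_j\to B$ in measure on $\DD_r$ and, for every matrix $C$,
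\begin{equation}\label{hC}
\frac1{\pi r^2}\int_{\DD_r}\langle C,\nabla f_j-B\rangle_+\,\de x\to h(C)\coloneqq\int_\Sigma\langle C,M\rangle_+\,\de\beta .
\end{equation}
By \eqref{bary}, $\beta(\Sigma)=\int|M|_*\,\de\beta\geq|A-B|_*$. This settles the free case. From now on $(A,B)$ is obstructed and normalized.

\emph{Step 2: use of Theorem~\ref{key}.} Let $\det C=1$, $\langle C,A\rangle<1$, and $\langle C,B\rangle<1$. Since $\det A\geq1$, the theorem applies to $f_j$. The integrand in \eqref{KI} is negative when $\nabla f_j$ is near $A$, and it has linear growth. So it is at most $c|\nabla f_j-A|$, and by \eqref{glued} the exterior of $\DD_r$ contributes at most $o(1)$. In $\DD_r$ the integrand is at most
\[
\langle C,\nabla f_j-B\rangle_++\big(1-\sqrt{\det\nabla f_j}\big)_+-(1-\langle C,B\rangle),
\]
and the middle term tends to zero in $L^1$. By \eqref{hC},
\begin{equation}\label{hZ}
h(C)\geq(1-\langle C,B\rangle)\limsup_j\frac{\cL^2(Z_C(f_j)\cap\DD_r)}{\pi r^2}.
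\end{equation}

Let $\vartheta_j$ be the continuous argument of $(\nabla f_j)^+$ that equals $\alpha$ near infinity. On $\DD_r$, its distance from $2\pi\mathbb Z$ tends to zero in measure. Along a subsequence, the fraction of $\DD_r$ on which $|\vartheta_j|<\pi$ converges to some $\theta\in[0,1]$.

Let $t\in(\tau-\pi,\tau)$. Then $\alpha-t\in(\gamma_A,3\pi/2)$, so $\langle R_t,A\rangle<1$ and $\vartheta_{R_t}=\vartheta_j-t$. If $t>0$, the points where $\vartheta_j$ is close to $0$ belong to $Z_{R_t}(f_j)$. If $t<0$, so do the points where $\vartheta_j$ is close to $2\pi\mathbb Z\setminus\{0\}$. Hence \eqref{hZ} gives
\begin{equation}\label{ht}
h(R_t)\geq\begin{cases}\theta\,(1-B^+\cos t)&\text{if }\gamma_B<t<\tau,\\(1-\theta)(1-B^+\cos t)&\text{if }\tau-\pi<t<-\gamma_B.\end{cases}
\end{equation}
As $C\to R_t$, the ratio $(C^{-1}F)^+/(R_t^{-1}F)^+$ tends to $1$ uniformly on $\{\det F>0\}$. So $\vartheta_C\to\vartheta_{R_t}$ uniformly in $j$ and $z$. The first bound therefore persists near each $R_t$ with $\gamma_B<t<\tau$:
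\begin{equation}\label{hnear}
h(C)\geq\theta\,(1-\langle C,B\rangle)\qquad\text{if }\det C=1\text{ and $C$ is close to }R_t .
\end{equation}

\emph{Step 3: integration over the levels.} Every $z\in\CC$ satisfies the Cauchy--Crofton identity
\[
|z|=\im(e^{-i\tau}z)+\int_{\tau-\pi}^\tau\big(\re(e^{-it}z)\big)_+\,\de t .
\]
Apply it to $z=M^+$, which has modulus $\frac12$, and integrate with respect to $\beta$. By \eqref{bary} and \eqref{ht},
\begin{equation}\label{sum}
\begin{split}
\tfrac12\beta(\Sigma)\geq{}&\im\big(e^{-i\tau}(A^+-B^+)\big)+\theta\int_{\gamma_B}^\tau(1-B^+\cos t)\,\de t\\
&+(1-\theta)\int_{\gamma_B}^{\pi-\tau}(1-B^+\cos t)\,\de t .
\end{split}
\end{equation}
The integrand is positive and $\pi-\tau\geq\tau$. Comparison with \eqref{Hint} gives $\beta(\Sigma)\geq H(A,B)$.

\emph{Step 4: equality.} Suppose that $\beta(\Sigma)=H(A,B)$ and $\tau<\pi/2$. Then \eqref{sum} forces $\theta=1$. By continuity it also forces $h(R_t)=1-B^+\cos t$ for all $t\in(\gamma_B,\tau)$. The derivative of $t\mapsto h(R_t)$ jumps at $t$ by $\frac12\beta(\{\langle R_t,M\rangle=0\})$, so this measure is zero. Consequently $h$ is differentiable at $R_t$.

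By \eqref{hnear} and homogeneity, $\langle C,B\rangle+h(C)\geq\sqrt{\langle C,C\rangle}$ for all matrices $C$ near $R_t$, with equality at $R_t$. The differentials of the two sides at $R_t$ must agree, which is the second identity in \eqref{level}.
\end{proof}

\subsection{Recursive relaxation and the forced hierarchy}

We can now compute the energy for any number of levels.

\begin{theorem}[The relaxed energy]\label{thmrel}
Let $L\geq1$, $g\in\cN$, $G_1,\dots,G_L\in L^p_+$, and $G_0\coloneqq\nabla g$. Then
\begin{equation}\label{main}
I_L(g,G_1,\dots,G_L)=\int_\Omega\Big(W(G_L)+\sum_{\ell=1}^LH(G_{\ell-1},G_\ell)\Big)\de x+\int_{S_g}|[g]|\,\de\cH^1 .
\end{equation}
The energy is finite if and only if $\det G_L\leq\dots\leq\det G_1\leq\det\nabla g$ a.e. It equals \eqref{free} if and only if all the pairs $(G_{\ell-1},G_\ell)$ are free a.e.
\end{theorem}

\begin{proof}
By \eqref{bary} and Proposition~\ref{lower}, every sequence $u_n\to(g,G_1)$ satisfies
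\begin{equation}\label{liminf}
\liminf_n|D^su_n|(\Omega)\geq\int_\Omega H(\nabla g,G_1)\,\de x+|D^sg|(\Omega).
\end{equation}
Since $W(\nabla u_n)\to W(G_1)$ in $L^1$, this and Theorem~\ref{thmapp} prove \eqref{main} for $L=1$.

Assume \eqref{main} for $L-1$. The function $H$ is nonnegative and lower semicontinuous on $\{\det B>0\}$. Fatou's lemma for the volume terms of $I_{L-1}(u_n,G_2^n,\dots,G_L^n)$, together with \eqref{liminf}, gives the inequality $\geq$ in \eqref{main}.

For the converse we may assume that the determinants are ordered. Take $u_n\to(g,G_1)$ from Theorem~\ref{thmapp}, and set
\[
G_\ell^n\coloneqq\min\big\{1,\sqrt{\det\nabla u_n/\det G_1}\big\}\,G_\ell,\qquad2\leq\ell\leq L .
\]
Then $G_\ell^n\to G_\ell$ in $L^p$ and $0<\det G_L^n\leq\dots\leq\det G_2^n\leq\det\nabla u_n$. The volume terms converge by Proposition~\ref{propH}, which proves \eqref{main}. The same proposition gives the last two assertions.
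\end{proof}

We next extract intermediate levels from a single map. A jump $\lambda\otimes\nu$ is a separation relative to $R_t$ if $\lambda\cdot R_t\nu>0$, and a pure slip relative to $R_t$ if $\lambda\cdot R_t\nu=0$. Adding the separations to the gradient gives the measure
\[
\mathbf G_t(u)\coloneqq\nabla u\,\cL^2+\mathbf 1_{\{[u]\cdot R_t\nu_u>0\}}\,D^su .
\]
For a normalized pair and the construction in Case~2 of Lemma~\ref{gamma}, the jumps retained are asymptotically those made below the level $R_t$. The next theorem shows that all optimal sequences decompose in this way.

\begin{theorem}[The forced hierarchy]\label{thmhier}
Let $g\in\cN$, $G\in L^p_+$, and $u_n\to(g,G)$ with $E(u_n)\to I_1(g,G)<\infty$. For every $t\in\R$, every weak-$*$ cluster point $\mathbf G_t$ of $\mathbf G_t(u_n)$ satisfies
\[
\frac{\de\mathbf G_t}{\de\cL^2}(x)=\sqrt{\det G(x)}\,R_t\qquad\text{for a.e.\ $x$ such that }t\in T(\nabla g(x),G(x)).
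\]
\end{theorem}

\begin{proof}
Pass to a subsequence along which $\mathbf G_t(u_n)\wsto\mathbf G_t$ and $\mathbf m$ is defined. Optimality, \eqref{bary}, and Proposition~\ref{lower} give $\beta_x(\Sigma)=H(\nabla g(x),G(x))$ a.e. Hence \eqref{level} holds.

Approximate the indicator function of $\{\langle R_t,M\rangle>0\}$ on $\Sigma$ by continuous functions with values in $[0,1]$ that differ from it only where $|\langle R_t,M\rangle|\leq\delta$. Passing to the limit and taking densities, we find, for a.e.\ $x$ and all rational $\delta>0$,
\[
\Big|\frac{\de\mathbf G_t}{\de\cL^2}(x)-G(x)-\int_{\{\langle R_t,M\rangle>0\}}M\,\de\beta_x\Big|\leq\beta_x\big(\{|\langle R_t,M\rangle|\leq\delta\}\big).
\]
Let $\delta\to0$ and use \eqref{level}.
\end{proof}

\begin{remark}\label{uniform}
For a normalized pair, put $y(t)\coloneqq h(R_t)$. Then $2(y''+y)$ is the distribution, under $\beta_x$, of the angles $t$ relative to which a jump is a pure slip. For an optimal sequence it equals $2\,\de t$ on the contact arc, by Step~4 of the proof of Proposition~\ref{lower}. Thus every subarc carries energy, and no single angle does.

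If $\tau=\pi/2$, equality in \eqref{sum} gives $2\theta\,\de t$ on $(\gamma_B,\pi/2)$ and $2(1-\theta)\,\de t$ on $(-\pi/2,-\gamma_B)$. So a continuum of slip angles is necessary for \emph{every} obstructed pair, although it may then be shared between the two senses of rotation.
\end{remark}

\subsection{An explicit example}

Let $\Omega=Q$, $W(I)=0$, $g(x)=R_\alpha x$, and $G=I$. The body turns, while its fragments neither turn nor stretch. Here $\gamma_A=\gamma_B=0$, and Theorem~\ref{thmrel} gives the energy \eqref{rot}. A half turn, for instance, costs $\pi+2$ instead of $4$.

Let $0<\alpha<\pi/2$. By Theorem~\ref{thmhier}, every optimal sequence passes through all the rotations $R_t$ with $0<t<\alpha$. Prescribing finitely many of them adds no energy: if $G_\ell\coloneqq R_{\alpha(1-\ell/L)}$, then $I_L(g,G_1,\dots,G_L)=I_1(g,I)=2\alpha$. We also have
\[
4L\sin\frac\alpha{2L}<2\alpha<4L\tan\frac\alpha{2L}.
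\]
The left-hand side is the unconstrained energy \eqref{free} of this hierarchy. The right-hand side is the cost of realizing it by $2L$ nested families of parallel slips, as in \eqref{polygon}. The two sides correspond to inscribed and circumscribed polygons, and they reach the true energy only as $L\to\infty$.

The notion of non-interpenetration matters. Fill most of $Q$ with small disjoint discs, with centres $x_i$. Set $u(x)\coloneqq R_\alpha x_i+(x-x_i)$ in the $i$th disc, and $u\coloneqq g$ elsewhere. These maps are injective a.e., and their interfacial energy tends to $4\sin(\alpha/2)$. By Theorem~\ref{thmrel} they are eventually not admissible. Indeed, the segment joining the two traces cuts through a disc, so $|[u]|$ charges a chord for a slip that runs along an arc.

\section{Conclusions and outlook}\label{secconc}

For the planar energy \eqref{E}, non-interpenetration does more than impose the accommodation inequalities. It replaces the norm in \eqref{free} by the density \eqref{H}, and at obstructed pairs it forces optimal sequences to use a continuum of levels. The hierarchies that are postulated in \cite{DO,BMMOZ} thus arise from the minimization of an energy with no internal length.

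Three restrictions remain. First, we use strong convergence of gradients. Under the weak convergence of \cite{CF}, elastic oscillations compete with slips, and \eqref{main} is only an upper bound. Second, we treat the density $|[u]|$. The bound \eqref{hZ} does not involve the interfacial density and applies to any coercive one, but we do not know when it is sharp for anisotropic densities. Third, the proof of Theorem~\ref{key} is two-dimensional. It would be interesting to know which hierarchies are selected in three dimensions.

\end{document}
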